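# Safe Resolving in Multiplayer Games Has a Sharp Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Large games with hidden information are played from a *blueprint* strategy that is later refined. Li and Huang (2026) bound how much one player's update can raise the *best-response gap* of a multiplayer profile, and they reject updates whose bound is too large. Rejecting every update is also safe, so we ask how much progress safety allows.

The answer is a sharp threshold $\Phi$, the *floor*. It depends only on the number of players $n$, the distance $\delta_\infty$ to constant-sum polymatrix games, and the structural tax $\Theta$. From any blueprint with gap at least $\Phi$, players updating one at a time can reach every Nash equilibrium while the gap exceeds its initial value by an arbitrarily small amount. Polynomially many linear programs give such a sequence down to gap $\Phi+\varepsilon$. At every positive gap below $\Phi$, some blueprint admits no such improvement.

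The floor equals $4(n-1)\delta_\infty$ in general and $(1+\sqrt3)\delta_\infty$ in three-player constant-sum games. In constant-sum games with many players it is $(1+\sqrt2)n\delta_\infty-O(\delta_\infty)$. These guarantees allow updates anywhere in the tree. If $k$ resolvers are confined to one subgame and $\delta_\infty=0$, the least achievable gap can be approximated within a factor $k$, and every smaller constant factor is NP-hard.

## 1 Introduction

Strong poker programs compute a blueprint offline and improve it by resolving the situations they reach (Burch et al., 2014; Brown and Sandholm, 2017, 2019). With two players and zero-sum payoffs, a resolver can do this without becoming more exploitable. With more players, an update that helps the resolver can give someone else a large incentive to deviate.

Li and Huang (2026) measure this effect by the best-response gap, the most that any one player gains by deviating. They bound the rise of the gap under one update by four terms. One is the *activation* term, the value that the resolver's blueprint leaves uncollected. Another is a structural tax $\Theta$, which measures changes in total utility. For repeated resolving they add up the one-step bounds. The distance $\delta_\infty$ to constant-sum polymatrix (CSP) games enters their bound only through the estimate $\Theta\le 2n\delta_\infty$.

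Such bounds do not say whether the players can collect the uncollected value without passing through a worse profile. We show that $n$, $\delta_\infty$ and $\Theta$ settle the worst case of this question exactly. They determine a floor above which safe progress is always possible and below which it can be impossible.

| Class of games | Floor |
|---|---|
| Constant-sum polymatrix | $0$ |
| Two players | $\Theta$ |
| Three players, constant-sum | $(1+\sqrt3)\,\delta_\infty$ |
| $n$ players, constant-sum | $(1+\sqrt2)\,n\delta_\infty-O(\delta_\infty)$ |
| $n$ players, any tax | $4(n-1)\,\delta_\infty$ |

The mechanism is cancellation. In a CSP game, the effect of $q$'s update on $p$'s incentive is the negative of the effect of $p$'s update on $q$'s incentive. With suitable step sizes, updates that are harmful separately become helpful together. The floor measures the part of the interaction that cannot be cancelled.

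Our contributions:

- We prove that the floor is the exact threshold for safe progress, and give a procedure that descends to it without knowing $\delta_\infty$ or a polymatrix decomposition (Theorem 1).
- We evaluate the floor in the cases above, and to within $16\delta_\infty$ for every $n$ and every tax (Theorem 2).
- We show that any tolerance above $4\delta_\infty$ suffices to reach every equilibrium, regardless of the number of players or updates. The constant $4$ is optimal (Corollary 2).
- We determine the approximability of the best joint resolve inside a subgame of a CSP game (Theorem 3).

Section 3 fixes notation. Section 4 introduces the results through three small games. Section 5 proves the threshold theorem, and the appendices prove Theorems 2 and 3.

## 2 Related Work

**Safe resolving.** The two-player guarantees are due to Burch et al. (2014), Moravčík et al. (2016), and Brown and Sandholm (2017). Our model and the tax come from Li and Huang (2026). Their bound for $T$ updates charges activation and tax at each step. We choose the updates, and obtain bounds that do not depend on $T$.

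**Polymatrix structure.** CSP games can be solved by linear programming (Cai et al., 2016). In these games the *sum* of the best-response gains is convex (Martin and Sandholm, 2023). A straight path to an equilibrium therefore raises the gap by at most a factor $n$. Theorem 1 removes that factor.

MacQueen and Wright (2023) introduced the distance to CSP games. They proved that the marginals of a coarse correlated equilibrium have gap at most $2(n+1)\delta_\infty$. For three-player constant-sum games, our procedure improves their $8\delta_\infty$ to $(1+\sqrt3)\delta_\infty+\varepsilon$ and also controls every intermediate profile. For large $n$ their bound lies below the floor, so self-play can reach gaps that safe updates cannot. Solving the nearest CSP game gives gap at most $2\delta_\infty$, but the linear program defining that game can be exponentially larger than the tree.

**Descent on the maximum gain.** Lowering the gap by a sequence of linear programs is the method of Tsaknakis and Spirakis (2008). Deligkas et al. (2017) extended it to polymatrix games, where stationary points have gap at most half the payoff range. Chen et al. (2021) built tight two-player instances from a prescribed stationary point and dual solution.

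Our procedure belongs to this family, and our lower bound also starts from a prescribed dual solution. Moving toward the dual strategies appears in the original analysis, whose inequalities already imply our bound on local minima for two players. The additional step for $n\ge3$ is to use the dual weights as step sizes, which cancels the whole CSP part of the game.

**Paths and topology.** Yongacoglu et al. (2024) construct paths to equilibrium on which best-responding players stay still, without constraining the gap. Milionis et al. (2022) use the topology of approximate equilibria to prove impossibility results for dynamics.

## 3 Preliminaries

Let $G$ be a finite extensive-form game with perfect recall and players $N=\{1,\dots,n\}$, where $n\ge2$. We use mixed strategies, which are equivalent to behavioral ones (Kuhn, 1953). For a profile $\sigma$ and a strategy $y$ of player $p$, put

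$$f_{p,y}(\sigma):=u_p(y,\sigma_{-p})-u_p(\sigma),\qquad A_p(\sigma):=\max_y f_{p,y}(\sigma),\qquad \mathrm{Gap}(\sigma):=\max_p A_p(\sigma).$$

Each $f_{p,y}$ is affine in each player's strategy. Hence $\mathrm{Gap}$ is continuous, and it is convex in any single player's strategy.

**Definition 1 (Safe schedule).** An *update* changes the strategy of one player, the *resolver*. A *schedule* is a finite sequence of profiles that starts at the blueprint $\sigma^0$ and proceeds by updates. Its *peak* is the largest gap in the sequence. It is *$t$-safe* if its peak is at most $\mathrm{Gap}(\sigma^0)+t$.

The tolerance $t$ is measured against the original blueprint. A tolerance renewed at each step would allow any profile to be reached by small steps. Unless stated otherwise, the resolved subgame is the whole game, so an update may change any of the resolver's information sets.

**Distance and tax.** A utility table $v$ on pure profiles is *CSP* if $v_p(s)=\sum_{q\ne p}v_{pq}(s_p,s_q)$ and each sum $v_{pq}(s_p,s_q)+v_{qp}(s_q,s_p)$ is constant. With $U:=\sum_pu_p$, define

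$$\delta_\infty(G):=\min_{v\text{ CSP}}\ \max_{p,s}|u_p(s)-v_p(s)|,\qquad \Theta(G):=\max_sU(s)-\min_sU(s).$$

The second quantity is Li and Huang's tax when the subgame is the whole game. A CSP table has constant total, so $\Theta(G)\le2n\delta_\infty(G)$. We write $\mathcal G_n(\delta,\Theta)$ for the $n$-player games with $\delta_\infty(G)\le\delta$ and $\Theta(G)\le\Theta$.

## 4 Main Theorem and How to Read It

Three small games show what a schedule can and cannot do. In the first, the order of the updates matters.

**Example 1 (Changing the order).** This zero-sum game is from Li and Huang (2026). Player $j$ either leaves and wins $1$, or enters a subgame. There player $i$ chooses between $a'$, which pays nothing, and $a$, which wins $1$ for $i$. The blueprint $(a',\text{enter})$ has gap $1$, and resolving to $a$ raises the gap to $2$. If $j$ first switches to leaving, the gap drops to $0$ and stays there when $i$ resolves.

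In the second game every first update is harmful, but the harms cancel.

**Example 2 (Cancellation).** Three players choose $s_p\in\{0,1\}$ simultaneously. For $g>0$ and indices modulo $3$, let

$$u_p(s)=s_p(s_{p+1}-s_{p-1})+g\,(s_p-s_{p+1}).$$

This game is CSP. If $x_p$ is the probability of action $1$, that action's advantage for $p$ is $g+x_{p+1}-x_{p-1}$. The blueprint $x=0$ has gap $g$, and raising any one $x_q$ to $\lambda$ raises the gap to $g+\lambda$. Yet at $x=(\lambda,\lambda,\lambda)$ every gain is $(1-\lambda)g$. Taking turns in steps of size at most $t$ gives a $t$-safe schedule to equilibrium.

In the third game the harms reinforce each other.

**Example 3 (A trap).** Now $n$ players choose $s_p\in\{0,1\}$. Let $e_p(s)=\delta$ if $s_p=\max_{q\ne p}s_q$, and $e_p(s)=-\delta$ otherwise. For $g>0$ and indices modulo $n$, put

$$u_p(s)=e_p(s)+(g+2\delta)(s_p-s_{p+1}).$$

Then $\delta_\infty\le\delta$. Action $1$ has advantage $g$ if no other player uses it, and $g+4\delta$ otherwise. Near the blueprint $x=0$,

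$$\sum_pA_p(x)=ng+\bigl(4(n-1)\delta-g\bigr)\sum_px_p+O(\|x\|^2).$$

If $g<4(n-1)\delta$, every other nearby profile has a larger gap.

The trap is created by the residual $e$, the part of the game that is not CSP. The floor measures the most harmful residual of a given size.

**Definition 2 (Floor).** A *residual table* assigns a vector $e(D)\in[-\delta,\delta]^n$ to each set $D\subseteq N$, so that the total $\sum_pe_p(D)$ varies by at most $\Theta$ over all $D$. Its *interaction matrix* $E(e)$ has zero diagonal and off-diagonal entries

$$E_{pq}:=e_p(\{p,q\})-e_p(\{p\})-e_p(\{q\})+e_p(\emptyset).$$

The *floor* is

$$\Phi_n(\delta,\Theta):=\max\bigl\{w^\top E(e)\,w:\ e\text{ a residual table},\ w\in\mathbb R^n_{\ge0},\ \|w\|_2=1\bigr\}.$$

The maximum exists by compactness. It is nonnegative and homogeneous of degree one in $(\delta,\Theta)$.

**Theorem 1 (Threshold for safe progress).** Let $\Phi=\Phi_n(\delta,\Theta)$. For every $G\in\mathcal G_n(\delta,\Theta)$ and every blueprint with gap $g$, the following hold.

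(i) *Descent.* Suppose each player's payoffs lie in an interval of length $1$, and let $t,\varepsilon\in(0,1]$. A $t$-safe schedule ending at gap at most $\min(g,\Phi+\varepsilon)$ can be found in
$$O\!\left(\frac{n^2}{\varepsilon^2}+\frac n\varepsilon\log\frac1t\right)$$
rounds. Each round solves one linear program of size polynomial in the game tree and makes at most $n$ updates.

(ii) *Reaching a target.* For every profile $\sigma^*$ and every $t>0$, some schedule ends at $\sigma^*$ with peak at most $\max(g,\mathrm{Gap}(\sigma^*),\Phi)+t$. In particular, if $g\ge\Phi$, every Nash equilibrium is the end of a $t$-safe schedule.

Both statements are sharp.

(iii) *Traps.* For every $0<g<\Phi$ there are a game in $\mathcal G_n(\delta,\Theta)$, a blueprint with gap $g$, and a tolerance $t>0$ such that no $t$-safe schedule contains a profile with gap below $g$.

**Theorem 2 (Value of the floor).**

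(a) $\Phi_n(\delta,\Theta)\le4(n-1)\delta$, with equality when $\Theta\ge2n\delta$.

(b) $\Phi_2(\delta,\Theta)=\min(\Theta,4\delta)$.

(c) $\Phi_3(\delta,0)=(1+\sqrt3)\,\delta$.

(d) For $0\le\Theta\le2n\delta$, we have $F-16\delta\le\Phi_n(\delta,\Theta)\le F$, where
$$F:=n\delta+\frac\Theta2+\sqrt{n\delta\,(2n\delta+\Theta)}.$$

A zero tax removes the structural term from the one-step safety bound, but it does not remove the floor. For large $n$ it only lowers the leading constant from $4$ to $1+\sqrt2$.

**Corollary 1 (Local minima).** Over $\mathcal G_n(\delta,\Theta)$, the supremum of the gap at a local minimum is exactly $\Phi_n(\delta,\Theta)$. In a CSP game, every local minimum of the gap is a Nash equilibrium.

**Corollary 2 (Crossing the floor).** In every game, for every $t>4\delta_\infty$, every blueprint has a $t$-safe schedule to every Nash equilibrium. No constant below $4$ works for all $n$.

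Now confine the updates to a public subgame $S$, with each information set wholly inside or wholly outside $S$. The rest of the game, the *trunk*, stays at the blueprint. Example 1 shows that Theorem 1 then fails even when $\delta_\infty=0$, because every change inside the subgame raises the gap.

For a set $R$ of $k$ players, a *joint resolve* changes only their behavior inside $S$. Let $\mathrm{OPT}$ be the least full-game gap of a joint resolve.

**Theorem 3 (A fixed trunk).** In games with $\delta_\infty=0$, a joint resolve with gap at most $k\cdot\mathrm{OPT}$ can be computed in polynomial time. For every fixed $k\ge2$ and $\varepsilon\in(0,1]$, approximating $\mathrm{OPT}$ within a factor $k-\varepsilon$ is NP-hard, even with $n=k$. For $k=2$ the hard games are two-player zero-sum.

**Scope.** The positive results use exact full-game best responses. We do not claim that Li and Huang's local certificate accepts each step. The traps apply to every sound certificate, since they concern the true gap. Theorem 1(ii) and Corollary 2 give no efficient algorithm.

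The floor is a worst case over a class, and it can be uninformative for a particular game. Three-player Kuhn poker is an example, since it has $\delta_\infty\ge1$ (Li and Huang, 2026). The procedure of part (i) is $t$-safe in every game and may descend below the floor. We have not tested it experimentally.

## 5 Proof of the Main Theorem and Tightness

We first bound the interaction between simultaneous deviations. A zero-sum gadget turns this bound into a step that lowers the gap. Repeating the step proves (i), and applying it along a whole path proves (ii). For these two parts we rescale so that each player's payoffs lie in an interval of length $1$, which gives $|f_{p,y}|\le1$.

**The cancellation step.** Fix profiles $\sigma$ and $b$. Let $\sigma^D$ be the profile in which the players in $D$ follow $b$ and the others follow $\sigma$. Define $M_{pp}:=0$ and, for $p\neq q$,

$$M_{pq}:=u_p(\sigma^{\{p,q\}})-u_p(\sigma^{\{p\}})-u_p(\sigma^{\{q\}})+u_p(\sigma).$$

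This is the amount by which $q$'s switch raises $p$'s gain from switching.

**Lemma 1 (Cancellation).** If $G\in\mathcal G_n(\delta,\Theta)$, then $w^\top Mw\le\Phi\|w\|_2^2$ for all $w\ge0$.

*Proof.* Take a CSP table $v$ within $\delta$ of $u$, extend it to mixed profiles by expectation, and put $e_p(D):=u_p(\sigma^D)-v_p(\sigma^D)$. Then $|e_p(D)|\le\delta$. Since $v$ has constant total, the total of $e(D)$ varies by at most $\Theta$. So $e$ is a residual table.

We have $M=E(e)+K$, where $K_{pp}=0$ and

$$K_{pq}=v_{pq}(b_p,b_q)-v_{pq}(b_p,\sigma_q)-v_{pq}(\sigma_p,b_q)+v_{pq}(\sigma_p,\sigma_q).$$

Each edge of $v$ is constant-sum, so $K_{pq}+K_{qp}=0$. Hence $w^\top Mw=w^\top E(e)w\le\Phi\|w\|_2^2$. ∎

**The gadget.** Given $\sigma$ and a step size $\eta\in(0,1]$, consider the following zero-sum game. A *planner* picks a player $q$ and a pure strategy $z$ of $q$. Simultaneously, an *auditor* picks a player $p$ and a pure strategy $y$ of $p$. The planner pays

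$$(1-\eta)\,f_{p,y}(\sigma)+\eta\,f_{p,y}(z,\sigma_{-q}).\tag{1}$$

A mixed strategy $\ell$ of the planner picks each $q$ with some probability $\lambda_q$ and then uses a mixed strategy $z_q$. Let $V_\sigma(\ell)$ be the auditor's best payoff against $\ell$. It is convex in $\ell$ and continuous in $\sigma$. Define the profile $\sigma^\ell$ by

$$\sigma^\ell_q:=(1-\eta\lambda_q)\,\sigma_q+\eta\lambda_q\,z_q.$$

Both $\lambda_q$ and $\lambda_qz_q$ are linear in $\ell$, so $\sigma^\ell$ is continuous in $(\sigma,\ell)$.

For fixed $p$ and $q$, the payment (1) is affine in the realization plan of $y$ and in that of $z$, with coefficients computable from the tree. Each side first selects a player and then faces that player's decision problem. The gadget is therefore a bilinear saddle-point problem on two sequence-form polytopes, which a linear program of polynomial size solves (Koller et al., 1996). The profile $\sigma^\ell$ is obtained by averaging realization plans.

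**Lemma 2 (One joint step).**

(a) If $0\le\mu_q\le\eta\lambda_q$ for all $q$, the profile $\bigl((1-\mu_q)\sigma_q+\mu_qz_q\bigr)_q$ has gap at most $\mathrm{Gap}(\sigma)+\eta$.

(b) $\mathrm{Gap}(\sigma^\ell)\le V_\sigma(\ell)+2\eta^2$.

(c) If $c\ge\max(\mathrm{Gap}(\sigma),\Phi)$, then $\min_\ell V_\sigma(\ell)\le c-\eta\,(c-\Phi)/n$.

*Proof.* For (a), let each $q$ switch to $z_q$ independently with probability $\mu_q$. The value of $f_{p,y}$ at the stated profile is its expectation over the set of players who switch. If nobody switches, the value is at most $\mathrm{Gap}(\sigma)$. Somebody switches with probability at most $\eta$, and then the value is at most $1$.

For (b), compare two distributions of the switching set. Under $\sigma^\ell$, each $q$ switches independently with probability $\eta\lambda_q$. In the gadget, the set is $\{q\}$ with probability $\eta\lambda_q$ and is empty otherwise. The second distribution exceeds the first only on singletons, so their total variation distance is

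$$\sum_q\eta\lambda_q\Bigl(1-\prod_{r\ne q}(1-\eta\lambda_r)\Bigr)\le\eta^2.$$

The two expectations of each $f_{p,y}$ therefore differ by at most $2\eta^2$.

For (c), the minimax theorem lets us answer each mixed strategy of the auditor separately. Suppose the auditor picks $p$ with probability $w_p$ and then uses $b_p$. Let the planner copy this strategy, so that $\lambda=w$ and $z=b$.

Put $a_p:=f_{p,b_p}(\sigma)\le c$. The value $f_{p,b_p}(b_q,\sigma_{-q})$ is $0$ when $q=p$ and $a_p+M_{pq}$ otherwise. The expected payment is thus

$$\sum_pw_p(1-\eta w_p)\,a_p+\eta\,w^\top Mw.$$

The coefficients of the $a_p$ are nonnegative. By Lemma 1, the payment is at most $c-\eta(c-\Phi)\|w\|_2^2$. Finally, $\|w\|_2^2\ge1/n$. ∎

**Proof of Theorem 1(i).** Start from $\sigma=\sigma^0$ and repeat the following round.

1. Compute the slack $\beta:=g+t-\mathrm{Gap}(\sigma)$ and set $\eta:=\min\bigl(\beta,\varepsilon/(4n)\bigr)$.
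2. Solve the gadget to obtain an optimal $\ell$.
3. If $\mathrm{Gap}(\sigma^\ell)>\mathrm{Gap}(\sigma)-\eta\varepsilon/(2n)$, stop. Otherwise let the players adopt $\sigma^\ell$ one after another.

The gap falls from round to round, so $\beta\ge t$ throughout. By Lemma 2(a), every intermediate profile has gap at most $\mathrm{Gap}(\sigma)+\beta=g+t$. The schedule is therefore $t$-safe.

If $\mathrm{Gap}(\sigma)\ge\Phi+\varepsilon$, parts (b) and (c) give

$$\mathrm{Gap}(\sigma^\ell)\le\mathrm{Gap}(\sigma)-\frac{\eta\varepsilon}n+2\eta^2\le\mathrm{Gap}(\sigma)-\frac{\eta\varepsilon}{2n}.$$

So the procedure stops only at a gap below $\Phi+\varepsilon$.

A completed round with $\eta=\varepsilon/(4n)$ lowers the gap by at least $\varepsilon^2/(8n^2)$, so there are at most $8n^2/\varepsilon^2$ such rounds. Every other completed round has $\eta=\beta<1$ and multiplies $\beta$ by at least $1+\varepsilon/(2n)$. There are $O\bigl(1+(n/\varepsilon)\log(1/t)\bigr)$ of those. ∎

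**Proof of Theorem 1(ii).** We use the standard deformation argument of mountain-pass theory. Put $c:=\max(g,\mathrm{Gap}(\sigma^*),\Phi)$. Let $c^*$ be the infimum, over continuous paths from $\sigma^0$ to $\sigma^*$, of the largest gap on the path.

Suppose $c^*>c$, and set $\eta:=(c^*-c)/(8n)$. Choose a path $\sigma(\tau)$, $\tau\in[0,1]$, whose gaps are at most $c^*+\eta^2$. Apply Lemma 2(c) at this level. For each $\tau$ it gives a strategy $\ell_\tau$ with

$$V_{\sigma(\tau)}(\ell_\tau)\le c^*+\eta^2-8\eta^2.$$

By continuity, $V_{\sigma(\tau')}(\ell_\tau)<c^*-6\eta^2$ for all $\tau'$ in a neighborhood of $\tau$. Cover $[0,1]$ by finitely many of these neighborhoods, and average their strategies using a subordinate partition of unity. By convexity of $V$, this gives a continuous $\ell(\tau)$ with $V_{\sigma(\tau)}(\ell(\tau))\le c^*-6\eta^2$.

By Lemma 2(b), the continuous path $\sigma(\tau)^{\ell(\tau)}$ has gaps at most $c^*-4\eta^2$. Join its ends to $\sigma^0$ and $\sigma^*$ by straight segments. By Lemma 2(a), the gaps on these segments are at most $c+\eta<c^*$. This contradicts the definition of $c^*$, so $c^*\le c$.

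Now take a path with gaps at most $c+t/2$. Sample it finely, and move between consecutive samples one player at a time. By uniform continuity, a sufficiently fine sampling gives a schedule with peak at most $c+t$. ∎

**Tightness: proof of Theorem 1(iii).** We add a CSP game to an extremal residual so that every direction of movement is harmful.

Let $(e,w)$ attain $\Phi$, and write $E=E(e)$. The vector $r:=\Phi w-E^\top w$ is orthogonal to $w$. The matrix $K:=wr^\top-rw^\top$ is skew-symmetric and satisfies $K^\top w=r$. Hence

$$(E+K)^\top w=\Phi\,w.\tag{2}$$

Call $p$ *active* if $w_p>0$. Active players choose $s_p\in\{0,1\}$ simultaneously, and the others have only the action $s_p=0$. Put $D(s):=\{p:s_p=1\}$ and $\alpha_p:=g-e_p(\{p\})+e_p(\emptyset)$. With indices modulo $n$, define

$$u_p(s):=e_p(D(s))+\sum_qK_{pq}s_ps_q+\alpha_ps_p-\alpha_{p+1}s_{p+1}.$$

All terms after the first are transfers between two players that depend only on those players' actions. They form a CSP table with total zero, so the game lies in $\mathcal G_n(\delta,\Theta)$.

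Let $x_p$ be the probability of $s_p=1$. For an active player $p$, the advantage of action $1$ is

$$g+\sum_q(E+K)_{pq}x_q+O(\|x\|^2).$$

The blueprint $x=0$ thus has gap $g$. Near it the advantage is positive, and $A_p(x)$ equals $1-x_p$ times the advantage. By (2),

$$\sum_pw_p\bigl(A_p(x)-g\bigr)=(\Phi-g)\sum_qw_qx_q+O(\|x\|^2).$$

Every player who can move has $w_q>0$. So there is $\rho\in(0,1)$ such that $\mathrm{Gap}(x)>g$ whenever $0<\|x\|_1\le\rho$. Define $t>0$ by letting $g+2t$ be the minimum gap on the compact set $\|x\|_1=\rho$.

Take a $t$-safe schedule and join its consecutive profiles by segments. The gap is convex on each segment, so it stays at most $g+t$ along the resulting path. The path therefore never meets $\|x\|_1=\rho$. It remains in the ball $\|x\|_1<\rho$, where every gap is at least $g$. ∎

**Proof of Corollary 1.** Suppose $\mathrm{Gap}(\sigma)>\Phi$. For every sufficiently small $\eta$, Lemma 2(b) and (c) give a profile $\sigma^\ell$ with a smaller gap, and these profiles tend to $\sigma$ as $\eta\to0$. So $\sigma$ is not a local minimum. Conversely, Nash equilibria are minima with gap $0$, and the blueprints just constructed are local minima at every level in $(0,\Phi)$. ∎

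**Proof of Corollary 2.** Let $v$ be a nearest CSP table, viewed as a one-shot game. The gaps of any profile in $u$ and in $v$ differ by at most $2\delta_\infty$. Thus the blueprint and the target equilibrium both have gap at most $g+2\delta_\infty$ in $v$.

The floor for $v$ is $0$. For every $t'>0$, Theorem 1(ii) gives a schedule whose peak in $v$ is at most $g+2\delta_\infty+t'$. Its peak in $u$ is at most $g+4\delta_\infty+t'$.

For the lower bound, use Example 3 and put $P:=\prod_p(1-x_p)$. There $A_p=(g+4\delta)(1-x_p)-4\delta P$, so

$$\mathrm{Gap}(x)\ge(g+4\delta)P^{1/n}-4\delta P.$$

The blueprint has $P=1$. Action $1$ is strictly dominant, so the only equilibrium has $P=0$. The segments joining any schedule between them contain a point with $P=1/n$. By convexity on each segment, the peak is at least $(g+4\delta)n^{-1/n}-4\delta/n$. This tends to $g+4\delta$ as $n\to\infty$. ∎

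## 6 Conclusion

The distance to CSP games and the structural tax determine how far safe updates can be guaranteed to go. Above the floor, suitable step sizes make the harm from different resolvers cancel, and every equilibrium can be reached. Below it, a blueprint can be trapped, although any tolerance above $4\delta_\infty$ releases it.

The guarantee requires updates in the trunk. Without them, minimizing the gap is NP-hard even in two-player zero-sum games. It remains open whether blueprints produced by self-play in poker lie near traps. Solving the gadget would test this for a given blueprint.

## Appendix A. Proof of Theorem 2

The case $\delta=0$ is immediate. By homogeneity, take $\delta=1$.

### A.1 Unrestricted tax and two players

Every $E_{pq}$ is at most $4$. For a unit vector $w\ge0$, this gives

$$w^\top Ew\le4\Bigl(\bigl(\textstyle\sum_pw_p\bigr)^2-1\Bigr)\le4(n-1).$$

The residual of Example 3 has $E_{pq}=4$ for all $p\ne q$, and its total varies by at most $2n$. With uniform $w$ it attains the bound. This proves (a).

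For $n=2$, we have $w^\top Ew=w_1w_2(E_{12}+E_{21})$ and $w_1w_2\le1/2$. The sum $E_{12}+E_{21}$ is a mixed difference of the total, so it is at most $\min(2\Theta,8)$. The residual of Example 3, scaled by $\min(1,\Theta/4)$, gives equality. This proves (b).

### A.2 Three players with zero tax

Abbreviate $e_1(\{2,3\})$ to $e_1(23)$, and similarly for other sets. The total is constant, so for $\{p,q,r\}=\{1,2,3\}$,

$$E_{pq}+E_{qp}=B_r:=e_r(p)+e_r(q)-e_r(\emptyset)-e_r(pq).$$

With $\pi_r:=w_pw_q$, we get $w^\top Ew=\sum_r\pi_rB_r$. Relabel the players so that $\pi_1\ge\pi_2\ge\pi_3$.

Each entry has absolute value at most $1$, so $B_1\le4$. The constant total also gives

$$e_1(3)+e_2(3)-e_1(\emptyset)-e_2(\emptyset)=e_3(\emptyset)-e_3(3).$$

After this substitution, $B_1+B_2$ is a signed sum of six entries. Adding $B_3$ cancels $e_3(\emptyset)$ and leaves eight entries. Hence $B_1+B_2\le6$ and $B_1+B_2+B_3\le8$. Summation by parts yields

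$$w^\top Ew\le4(\pi_1-\pi_2)+6(\pi_2-\pi_3)+8\pi_3=w^\top\begin{pmatrix}0&1&1\\1&0&2\\1&2&0\end{pmatrix}w.$$

The eigenvalues of this matrix are $-2$ and $1\pm\sqrt3$. The largest has the positive eigenvector $(\sqrt3-1,1,1)$.

For equality, give each $e(D)$ one entry $-1$ and two entries $+1$. Assign the negative entry to player $1$ when $D$ is $\emptyset$ or $N$, to the member of $D$ when $|D|=1$, and to the nonmember when $|D|=2$. The total is always $1$, and $(B_1,B_2,B_3)=(4,2,2)$. This proves (c).

### A.3 General tax

For nonzero vectors $a,b\ge0$,

$$\max_{w\ge0,\ \|w\|_2=1}(a\cdot w)(b\cdot w)=\tfrac12\bigl(a\cdot b+\|a\|_2\|b\|_2\bigr).\tag{3}$$

Indeed, the right side is the largest eigenvalue of $(ab^\top+ba^\top)/2$, and its eigenvector $a/\|a\|_2+b/\|b\|_2$ is nonnegative. The identity is trivial if either vector is zero.

Put $m^*:=n/2+\Theta/4\in[n/2,n]$, so that $F=2\bigl(m^*+\sqrt{nm^*}\bigr)$.

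**Upper bound.** For all $p,q$, define

$$h_{pq}:=\tfrac14\bigl(2+e_p(\emptyset)-e_p(\{q\})\bigr)\in[0,1].$$

Then $E_{pq}\le4h_{pq}$, including on the diagonal. The tax constraint gives $\sum_ph_{pq}\le m^*$ for each $q$.

Let $\bar h_p:=\sum_qw_qh_{pq}\big/\sum_qw_q$. Then $\bar h\in[0,1]^n$ and $\|\bar h\|_2^2\le\sum_p\bar h_p\le m^*$. By (3),

$$w^\top Ew\le4(\bar h\cdot w)(\mathbf 1\cdot w)\le2\bigl(m^*+\sqrt{nm^*}\bigr)=F.$$

**Lower bound.** If $n\le4$, then $F\le4n\le16$ and the claim follows from $\Phi\ge0$. Let $n\ge5$, and set

$$m:=\lfloor m^*-\tfrac12\rfloor,\qquad k:=\min(m,\ n-1-m).$$

Then $0\le m-k\le\Theta/2$ and $n-2\le m+k\le n-1$. Choose disjoint sets $H$ and $L$ of $m$ and $k$ players, and one further player $o$. For $D\subseteq H\cup L$, define $e(D)$ as follows, with unlisted entries equal to $0$.

- If $D=\emptyset$, players in $H$ get $+1$ and players in $L\cup\{o\}$ get $-1$. The total is $m-k-1$.
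- If $D=\{q\}$, players in $H\cup\{q\}$ get $-1$ and players in $L\setminus\{q\}$ get $+1$. Player $o$ gets $-1$ if $q\in H$ and $+1$ if $q\in L$. The total is $k-m-1$.
- If $|D|=2$, its members get $+1$ and every other player gets $-3/(n-2)$. The total is $-1$.
- If $|D|\ge3$, every player gets $-1/n$. The total is $-1$.

For other sets, put $e(D):=e(D\cap(H\cup L))$. The total varies by $2(m-k)\le\Theta$, so $e$ is a residual table.

For distinct $p,q\in H\cup L$, we have $E_{pq}=4$ if $p\in H$ and $E_{pq}=0$ if $p\in L$. Hence every unit vector $w\ge0$ supported on $H\cup L$ satisfies

$$w^\top Ew\ge4(\mathbf 1_H\cdot w)(\mathbf 1_{H\cup L}\cdot w)-4.$$

By (3), $\Phi\ge2\bigl(m+\sqrt{m(m+k)}\bigr)-4$. Since $m\ge m^*-2$, $m+k\ge n-2$ and $n/2\le m^*\le n$,

$$\sqrt{m(m+k)}\ge\sqrt{nm^*}\,(1-2/m^*)\ge\sqrt{nm^*}-2\sqrt2.$$

Thus $\Phi\ge F-8-4\sqrt2\ge F-16$. This proves (d). ∎

## Appendix B. Proof of Theorem 3

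**The approximation.** The realization plans of joint resolves form a polytope. It is obtained from the sequence form by fixing the blueprint's action probabilities at every information set that may not change. These constraints are linear.

Since $\delta_\infty=0$, every strategy $y$ of a player $p$ satisfies

$$u_p(y,\sigma_{-p})=u_p(y,\sigma^0_{-p})+\sum_{q\ne p}\bigl[u_p(y,\sigma_q,\sigma^0_{-pq})-u_p(y,\sigma^0_{-p})\bigr].\tag{4}$$

The right side is jointly affine in the other players' realization plans, with coefficients computable from the tree. Every player's best-response value is therefore convex on the polytope. Dualizing the maximization over $y$ describes its epigraph by polynomially many linear constraints.

For $j\notin R$, equation (4) with $y=\sigma^0_j$ shows that $u_j(\sigma)$ is affine. Total utility is constant, so $\sum_{p\in R}u_p(\sigma)$ is affine too. A linear program of polynomial size therefore minimizes

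$$\Psi(\sigma):=\max\Bigl(\max_{j\notin R}A_j(\sigma),\ \frac1k\sum_{p\in R}A_p(\sigma)\Bigr),$$

where the first term is omitted if $R=N$. Gains are nonnegative, so $\Psi\le\mathrm{Gap}\le k\Psi$. A minimizer of $\Psi$ thus has gap at most $k\cdot\mathrm{OPT}$.

**Hardness.** In a two-prover game, a pair of questions is drawn from a given distribution. Each prover answers its own question without communication, and a given predicate accepts or rejects the answers. The value is the largest possible acceptance probability. For every fixed $\xi>0$, it is NP-hard to distinguish value $1$ from value at most $\xi$, with answer sets of constant size (Arora et al., 1998; Raz, 1998).

Take such an instance with $\xi=\varepsilon/k$, and build a $k$-player game in three stages.

1. Chance draws the questions. Player $1$ sees the first, and every other player sees the second.
2. Each player privately chooses *in* or *out*.
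3. A public signal opens the subgame $S$, in which each player privately chooses an answer.

Each player $j\ge2$ makes a payment to player $1$. The payment is $0$ if $j$ is out. It is $k/(k-1)$ if $j$ is in and player $1$ is out. If both are in, it is $1$ when their two answers are accepted and $0$ otherwise.

Each expected payment depends only on the strategies of the two players involved, so $\delta_\infty=0$. The tree has polynomial size for fixed $k$. In the blueprint everyone chooses *in* and answers arbitrarily, and all players are resolvers.

Fix a joint resolve, and let $\omega_j$ be the acceptance probability of players $1$ and $j$. Choosing *out* is a best response for every player. It gives player $1$ the payoff $k$ and every other player the payoff $0$. Hence

$$A_1=k-\sum_{j\ge2}\omega_j,\qquad A_j=\omega_j\quad(j\ge2).$$

If the two-prover value is $1$, some joint resolve has every $\omega_j=1$, so $\mathrm{OPT}\le1$. If the value is at most $\xi$, every joint resolve has $A_1\ge k-(k-1)\xi>k-\varepsilon$. An approximation within a factor $k-\varepsilon$ would distinguish the two cases. ∎
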